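# Feedback and the Complexity of SELECTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that feedback saves a logarithmic factor in the number of gates needed to compute SELECTION. For gates with $n$ output levels and arbitrary real weights, the complexity is $\Theta(n/\log n)$ in acyclic circuits and $\Theta(n/\log^2 n)$ in combinational circuits with cycles. For comparators, which are particular threshold gates, it drops from $\Theta(n)$ to $O(n/\log n)$. Threshold circuits with feedback thus reach the size $n/\log n$ that Koiran derived as a lower bound from the VC dimension. We also prove that acyclic threshold circuits of constant depth do not reach it: they need $\Omega(n/\log\log n)$ gates.

## 1 Introduction

The function $\mathrm{SELECTION}_n$ maps an address $x\in\{0,1\}^{\log n}$ and data $y\in\{0,1\}^n$ to the bit $y_x$. Koiran [8] obtained lower bounds for it by viewing $y$ as a way of programming the thresholds of a circuit, and then bounding the VC dimension. His bounds are tight for AND/OR gates and for the linear-bounded sigmoid. For threshold gates he proved a lower bound $\Omega(n/\log n)$ and an upper bound $n+1$, and asked for the gap to be closed. As far as we know, neither order of growth has been improved, even in constant depth. The recent paper [9] quotes the same lower bound, and extends it to sigmoidal circuits of depth two.

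The VC dimension bound behind this result [3] is proved gate by gate, in topological order. This suggests a question which does not seem to have been asked: *does SELECTION become easier if the circuit may contain cycles?* We require the circuit to be combinational in the usual sense [11], so that each gate takes one value and keeps it. In particular, a gate cannot be reused over time. For AND/OR gates the answer is no, because the counting argument in [8, Theorem 3] makes no use of acyclicity. We show that for weighted gates the answer is yes.

| Gates | Without feedback | With feedback |
|---|---|---|
| $n$-level gates | $\Theta(n/\log n)$ | $\Theta(n/\log^2 n)$ |
| comparators | $\Theta(n)$ | $O(n/\log n)$ |
| threshold gates | $\Omega(n/\log\log n)$ in constant depth | $O(n/\log n)$ |

The first two rows hold in any depth, and no bound on the weights is assumed. The two entries $O(n/\log n)$ are optimal among circuits whose order of evaluation depends only on the address.

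The lower bound in the last row improves on Koiran's in every depth $o((\log n)^{1/7})$. He observed that Maass's constant-depth networks of superlinear VC dimension [10] seemed hard to turn into circuits of size $O(n/\log n)$ for SELECTION. Our bound shows that this is impossible in constant depth. We do not close the gap for acyclic threshold circuits of unrestricted depth.

For gates of bounded fan-in, Rivest [14] showed that feedback can save a factor close to $3/2$, and Riedel and Bruck [13] reached a factor close to 2. Heath [7] simulates random access machines efficiently by cyclic circuits. Our gates have unbounded fan-in, so our results do not bear on that model.

We borrow two ideas from the house allocation problem. The layout of the data in our circuit is a family of preference lists due to Henze, Jaume and Keszegh (see [2, Example 8]). The harmonic sum in our lower bound with feedback parallels the proof by Asinowski, Keszegh and Miltzow [2] that this family is asymptotically optimal.

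## 2 Technical preliminaries

Throughout, $\log$ is in base 2 and $n$ is a sufficiently large power of 2. The size of a circuit is its number of gates. We write $[P]$ for the truth value of a statement $P$.

**Definition 1** *A $q$-level gate with inputs $z_1,\dots,z_p$ outputs $\phi(\sum_i w_iz_i-\theta)$. The $w_i$ and $\theta$ are real, and $\phi:\mathbb R\to\{0,\dots,q-1\}$ is a nondecreasing function which may depend on the gate. A threshold gate is a 2-level gate.*

*A comparator receives two binary numbers of equal length and outputs 1 if the first is at least the second, and 0 otherwise. Each digit is a constant, an input variable or a gate output, possibly negated.*

A comparator is a threshold gate. AND and OR gates are comparators: compare $z_1\dots z_p$ with $1\dots1$ or with $0\dots01$.

**Definition 2** *In a circuit with feedback, the wires may form any directed graph. On a given input, all gates are initially unsettled. A gate may settle with value $v$ if it outputs $v$ whatever values in $\{0,\dots,q-1\}$ are given to the unsettled gates. We require that on every input all gates can be settled, one after another. The result is the value of a designated output gate.*

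*A circuit for SELECTION is scheduled if for each address $x$ there is one order in which the gates can be settled for all $y$.*

For $q=2$ this is three-valued evaluation, as in [11]. Every acyclic circuit is scheduled.

An assignment $\gamma$ of values to all gates *satisfies* gate $j$, on a given input, if that gate outputs $\gamma_j$ when the gates feeding it carry the values $\gamma$.

**Lemma 1** *Suppose that on some input all gates settle, with values $\gamma'$. Then $\gamma'$ satisfies every gate. If an assignment $\gamma$ satisfies every gate $j$ such that $\gamma_j\ne\gamma'_j$, then $\gamma=\gamma'$.*

*Proof.* The first claim holds because $\gamma'$ extends the values that were present when any given gate settled. For the second, suppose that $\gamma\neq\gamma'$, and let $j$ be the first gate to settle among those where they differ. Then $\gamma$ extends the values settled before $j$. So gate $j$ outputs $\gamma'_j\neq\gamma_j$ when fed with $\gamma$, a contradiction. □

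In particular, the final values do not depend on the order of evaluation.

A *data gate* is a gate with a wire from some $y_i$. The number of data gates will be denoted by $m$. The contribution of $y$ to the weighted sum of data gate $j$ will be denoted by $w_j\cdot y$.

## 3 Upper and lower bounds

The effect of feedback is summarized in the next statement.

**Theorem 1** *The minimum size of a circuit for $\mathrm{SELECTION}_n$ is*

1. *for $n$-level gates, $\Theta(n/\log n)$ without feedback and $\Theta(n/\log^2n)$ with feedback;*
2. *for comparators, $\Theta(n)$ without feedback and $O(n/\log n)$ with feedback;*
3. *for scheduled circuits of comparators or of threshold gates, $\Theta(n/\log n)$.*

This follows from Theorems 2 to 5, together with the circuit of $n+1$ AND/OR gates in [8].

The constructions rest on one observation. A gate that sees a long number can read any of its digits, provided that other gates tell it the more significant ones. We place the data on the edges of a cube and a reading gate at each vertex. The address decides which neighbor informs which.

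For $b\in\{0,1\}^h$ and $1\le s\le h$, let $Y(b,s)$ be the bit on the edge that leaves $b$ in direction $s$. Thus $Y(b,s)=Y(b',s)$ if $b$ and $b'$ differ only in coordinate $s$. There are $h2^{h-1}$ bits in all.

**Lemma 2** *There is a circuit with feedback, made of $O(2^h)$ comparators, with inputs $Y$ and $a\in\{0,1\}^h$ and with the following properties. All gates settle, in an order that depends only on $a$. For each $s$, a gate determined by $a$ and $s$ settles with value $Y(a,s)$.*

*Proof.* For each binary string $c$ with $1\le|c|\le h$ there are gates $v_c$ and $r_c$. We call $r_c$ a *register*. We call $v_c$ a *reader* if $|c|=h$ and a *switch* otherwise. Switches and registers are defined by
$$v_c=(\neg a_s\wedge v_{0c})\vee(a_s\wedge v_{1c})\qquad(|c|=h-s,\ 1\le s<h),\tag{1}$$
$$r_{\beta c}=[a_s=\beta]\wedge v_{\bar\beta c}\qquad(|c|=h-s,\ 1\le s\le h,\ \beta\in\{0,1\}),\tag{2}$$
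where $\bar\beta=1-\beta$. The reader $v_b$ tests whether the first of these two numbers of $2h$ digits is at least the second:
$$\begin{matrix}Y(b,1)&0&Y(b,2)&0&\cdots&Y(b,h)&0\\ r_{b_1\dots b_h}&[a_1\ne b_1]&r_{b_2\dots b_h}&[a_2\ne b_2]&\cdots&r_{b_h}&[a_h\ne b_h].\end{matrix}$$
The total number of gates is $O(2^h)$.

Fix $a$. In (1) and (2), every AND gate whose condition on $a_s$ is false settles at once with value 0. By induction on $s$, a switch $v_c$ with $|c|=h-s$ *copies* the reader $v_{a_1\dots a_sc}$: it can settle as soon as that reader has settled, and it takes the same value. Consequently
$$r_{\bar a_sc}=0,\qquad\text{and}\qquad r_{a_sc}\text{ copies the reader }v_{a_1\dots a_{s-1}\bar a_sc}.\tag{3}$$

Say that $b\ne a$ has *type* $t$ if $t$ is the first coordinate where $b$ and $a$ differ. We show by induction on $t$ that a reader $v_b$ of type $t$ settles with value $Y(b,t)$.

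For $s<t$ we have $b_s=a_s$. By (3), the register $r_{b_s\dots b_h}$ copies the reader at the neighbor of $b$ in direction $s$. That neighbor has type $s$, so the register settles with value $Y(b,s)$. The two numbers compared by $v_b$ therefore agree in their first $2(t-1)$ digits. By (3) again, the next two digits are $Y(b,t),0$ in the first number and $0,1$ in the second. The outcome is $Y(b,t)$, whatever the remaining digits may be.

After type $h$ has been treated, all registers have settled. The reader $v_a$ can then settle, followed by the remaining gates in (1). This order depends only on $a$. Finally, (3) shows that $r_{a_s\dots a_h}=Y(a,s)$. □

**Theorem 2** *$\mathrm{SELECTION}_n$ has a scheduled circuit of $O(n/\log n)$ comparators.*

*Proof.* Let $h=\lfloor\frac12\log n\rfloor$, and let $n_0$ be the largest power of 2 not exceeding $h2^{h-1}$. Cut $y$ into blocks of $n_0$ bits. Give each block its own copy of the circuit of Lemma 2, with zeros on the unused edges.

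The last $\log n_0$ address bits specify an edge. Write this edge as $(a,s)$ by choosing one of its endpoints. The bits of $a$ are Boolean functions of these address bits. So is the statement "$c=a_s\dots a_h$", for each string $c$. We compute all these functions once, with $n_0$ AND gates for the minterms and one OR gate per function.

One more AND gate per block tests whether the address lies in that block. For each register, an AND gate lets its value through if it is the requested register of the requested block. An OR gate collects the results. The size is $(n/n_0)\,O(2^h)+O(n_0)=O(n/\log n)$. □

Without feedback, comparators do little better than AND/OR gates.

**Theorem 3** *An acyclic circuit of comparators for $\mathrm{SELECTION}_n$ has at least $n/2$ data gates.*

*Proof.* We treat the gates in topological order. We maintain a set of *fixed* data variables, the other data variables being *free*. This set is the same for all addresses, but the values of the fixed variables may depend on the address. The invariant is that, for each address, every gate treated so far is constant as a function of the free variables.

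In the next gate, ignore the positions where the two numbers have the same literal. If no other position contains a free variable, the invariant already holds for this gate. Otherwise, take the most significant position that contains one, and fix its one or two free variables. For each address we can choose their values so that the two digits in this position differ. The more significant positions are ignored or constant, so the gate becomes constant.

At most $2m$ variables are fixed in all. If some $y_i$ remained free, the output at address $i$ would not depend on $y_i$. Hence $2m\ge n$. □

With more levels, each edge of the cube can carry a word. The reader then needs a staircase whose steps occur at several scales, as in floating-point rounding.

**Theorem 4** *With $n$-level gates, $\mathrm{SELECTION}_n$ has an acyclic circuit of size $O(n/\log n)$ and a scheduled circuit of size $O(n/\log^2n)$.*

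*Proof.* Put $\kappa(z)=\min(n-1,\max(0,\lfloor z\rfloor))$. For a control bit $\sigma$ and a value $z\in\{0,\dots,n-1\}$, the gate $\kappa(z-n(1-\sigma))$ outputs $z$ if $\sigma=1$. If $\sigma=0$, it settles with value 0 even when $z$ is unsettled. This gate replaces $\sigma\wedge z$. Similarly, $\kappa$ applied to a sum replaces an OR of values of which at most one is nonzero.

An $\ell$-bit data word is a linear form in $y$. The bits of an $\ell$-bit value can be extracted by $\ell$ threshold gates, each of which subtracts the bits already found.

For the acyclic circuit, let $\ell$ be a power of 2 between $\frac12\log n$ and $\log n$. Cut $y$ into words of $\ell$ bits. Select the requested word with $O(n/\ell)$ gates, and its requested bit with $O(\ell)$ more.

For the scheduled circuit, let $\ell=h=\lfloor\frac12\log n\rfloor$, $p=2^\ell$ and $M=8n$. We adapt Lemma 2 to words $Y(b,s)\in\{0,\dots,p-1\}$. The reader $v_b$ now outputs $\phi(\Sigma_b)$, where
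$$\Sigma_b=\sum_{s=1}^hM^{-s}\Big(Y(b,s)-r_{b_s\dots b_h}-\tfrac12[a_s\ne b_s]\Big).$$
The function $\phi$ vanishes on negative numbers, and
$$\phi(z)=k+(h-t)p\quad\text{if}\quad\big|M^tz-(k-\tfrac12)\big|<\tfrac14\qquad(1\le k<p,\ 1\le t\le h).$$
These intervals are disjoint and positive. From left to right they appear by decreasing $t$, and then by increasing $k$. Since $hp\le n$, the function $\phi$ extends to a nondecreasing function with values in $\{0,\dots,n-1\}$.

The switches are given by (1), with the replacements above. The register in (2) becomes
$$r_{\beta c}=\kappa\big(v_{\bar\beta c}-(h-s)p-n[a_s\ne\beta]\big).$$

Let $b$ have type $t$. By induction, the terms of $\Sigma_b$ with $s<t$ vanish, and the term with $s=t$ is $M^{-t}(Y(b,t)-\frac12)$. Whatever the unsettled registers contain, the later terms total at most $M^{-t}n/(M-1)<M^{-t}/4$ in absolute value. So $v_b$ settles with value 0 if $Y(b,t)=0$, and with value $Y(b,t)+(h-t)p$ otherwise. In both cases the register that receives this value settles with value $Y(b,t)$. The rest of the proof of Lemma 2 is unchanged.

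We finish as in Theorem 2, taking for $n_0$ the largest power of 2 not exceeding $\ell h2^{h-1}$. The requested bit of the selected word costs $O(\ell)$ further gates. Since $n_0=O(\sqrt n\log^2n)$, the size is $(n/n_0)\,O(2^h)+O(n_0)=O(n/\log^2n)$. □

We turn to the matching lower bounds. Part (a) of the next theorem is the argument of [3, 8], and is included for comparison. In parts (b) and (c) no order of the gates is common to all addresses, so we use a random order of the addresses instead.

**Theorem 5** *Let a circuit of $q$-level gates, with $m$ data gates, compute $\mathrm{SELECTION}_n$.*

*(a) If it is acyclic, then $n\le m\log(1+(q-1)n)$.*

*(b) If it is scheduled, then $n\le 2m(1+\ln n)\log q$.*

*(c) In all cases, $n\le1+4m(1+\ln n)\log(1+mnq)$.*

*Proof.* Let $\gamma(x,y)$ be the settled values on input $(x,y)$. The table $(\gamma(x,y))_x$ determines $y$.

(a) Fill in the table gate by gate, in topological order. There is no choice at a gate that is not a data gate. At a data gate $j$, the $n$ entries are nondecreasing functions of the single number $w_j\cdot y$. They are thus determined by their sum, which has at most $1+(q-1)n$ values. Hence $2^n\le(1+(q-1)n)^m$.

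For (b) and (c) we need some notation. For a data gate $j$, let $Z_j(x,y)$ be the set of real numbers $z$ such that $\gamma(x,y)$ satisfies gate $j$ when $w_j\cdot y$ is replaced by $z$. This is an interval containing $w_j\cdot y$. It depends only on $x$ and $\gamma(x,y)$.

Given an order $x_1,\dots,x_n$ of the addresses, put
$$U_{k,j}(y)=\bigcap_{i<k}Z_j(x_i,y).$$
Call $(k,j)$ a *record* of $y$ if $U_{k,j}(y)\not\subseteq Z_j(x_k,y)$. Observe that
$$\gamma(x_i,y')=\gamma(x_i,y)\text{ for all }i<k\quad\Longrightarrow\quad w_j\cdot y'\in U_{k,j}(y).\tag{4}$$

An interval is the intersection of an upward and a downward half-line, either of which may be all of $\mathbb R$. At a record, one of the two half-lines of $Z_j(x_k,y)$ is strictly contained in the corresponding half-lines of all earlier addresses. For a random order this has probability at most $2/k$. We may therefore fix an order in which the number of records, averaged over $y$, is at most
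$$R=2m(1+\ln n).$$

(b) Consider all pairs $(k,j)$, where $j$ is now any gate. Sort them by $k$, and then by the schedule of $x_k$. The value of $y$ at $(k,j)$ is $\gamma_j(x_k,y)$. Call a pair *open* for $y$ if some $y'$ has the same values as $y$ at all earlier pairs and a different value at this one.

Encode $y$ by the list of its values at its open pairs. If $y\ne y'$, the first pair at which their values differ is open for both, and each earlier pair is open for both or for neither. So this is a prefix code on $q$ letters, and its average length is at least $n/\log q$.

It remains to see that an open pair $(k,j)$ is a record. Let $y'$ witness that it is open. Then $\gamma(x_k,y)$ agrees with $\gamma(x_k,y')$ on the gates scheduled before $j$. Hence, on input $(x_k,y')$, gate $j$ outputs $\gamma_j(x_k,y')\ne\gamma_j(x_k,y)$ when fed with $\gamma(x_k,y)$. So $j$ is a data gate and $w_j\cdot y'\notin Z_j(x_k,y)$. By (4), the pair is a record. Thus $n/\log q\le R$.

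(c) Encode $y$ by the set of triples $(k,j,\gamma_j(x_k,y))$, where $(k,j)$ runs over its records. Suppose that $y$ and $y'$ have the same encoding. We show by induction on $k$ that $\gamma(x_k,y)=\gamma(x_k,y')$.

By (4), the assignment $\gamma(x_k,y)$ satisfies every gate $j$ on input $(x_k,y')$, except possibly when $(k,j)$ is a record. At those gates it agrees with $\gamma(x_k,y')$. Lemma 1 completes the induction, so $y=y'$.

At least half of all $y$ have at most $2R$ records. Hence $2^{n-1}\le(1+mnq)^{2R}$. □

This proof uses $y$ only through the $m$ real numbers $w_j\cdot y$. It therefore also bounds the VC dimension of architectures with feedback that have $m$ programmable thresholds.

## 4 A lower bound beyond the VC dimension

For acyclic threshold circuits of small depth we can do better, by using the fact that the numbers $w_j\cdot y$ depend *linearly* on $y$.

**Theorem 6** *If an acyclic threshold circuit of depth $d$ with $m$ data gates computes $\mathrm{SELECTION}_n$, then*
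$$n\le Cm\,(d^7+d\log\log n)$$
*for some absolute constant $C$.*

We shall split the data variables into $d+1$ parts. One part is spent on each layer. It is assigned, in a way that depends on the address, so as to make nearly all gates of the layer constant. The later parts are meanwhile restricted to sets on which the weighted sums vary little. The difficulty is that these sets must be the same for all addresses.

Two known results will be used.

**Fact 1** (a consequence of the bounded differences inequality [12]). *In a product of $n$ finite probability spaces, let $\mathcal A$ have probability at least $2^{-t}$, where $t\ge1$. Then the points within Hamming distance $2\sqrt{nt}$ of $\mathcal A$ have probability at least $1-2^{-t-1}$.*

**Fact 2** (the spread lemma; [4, Theorems 1.1 and 1.6], building on [1]). *There is a constant $C_0$ with the following property. Let $B$ be a random subset of a set $J$ of size at most $n$, with $\Pr[B_0\subseteq B]\le\eta^{|B_0|}$ for all $B_0\subseteq J$. Let $F$ contain each element of $J$ independently with probability $C_0\eta\log n\le1$. Then with probability at least $1/2$, $F$ contains a possible value of $B$.*

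Theorem 5(a) gives $m\ge n/\log(n+1)$. In proving Theorem 6 we may thus assume that $d\le\log n$ and $\log n\le m\le n$. We may also take all weights to be integers. Choose integers $L$ and $o_1,\dots,o_m$ with $0\le w_j\cdot y+o_j<2^L$ for all $j$ and $y$.

A *resolution* is a vector $e\in\{0,\dots,L\}^m$. Resolutions are ordered coordinatewise. The *$e$-label* of $y$ is the vector with coordinates
$$\big\lfloor2^{e_j-L}(w_j\cdot y+o_j)\big\rfloor\qquad(1\le j\le m).$$

For a set $S$ of data variables, we regard $\{0,1\}^S$ as a subset of $\{0,1\}^n$ by padding with zeros, and we give it the uniform measure $\mu_S$. An *$e$-cell* of $\{0,1\}^S$ consists of all its points with a given $e$-label. Let $I_e(S,u)\in[0,n]$ be minus the logarithm of the measure of the $e$-cell of $u$. This quantity is nondecreasing in $e$.

Now let $S$ contain each variable independently with probability $1/(d+1)$, and let $u$ be uniform in $\{0,1\}^S$. Put
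$$H(e)=\mathbb E\,I_e(S,u).$$
This is the conditional entropy of the $e$-label of $u$ given $S$. Thus $H(0)=0$, and raising one coordinate by 1 raises $H$ by at most 1. Since conditioning reduces entropy, $H$ has *diminishing returns*: the gain from raising a coordinate between two given values does not increase when the other coordinates are raised.

The next lemma says that the cell of a random point has about the expected size at all resolutions at once. A logarithmic factor per gate would be too costly here, and the proof avoids one.

**Lemma 3** *Let $\Delta=C_1n(m/n)^{3/7}$, for a suitable absolute constant $C_1\geq 1$. With probability at least $1-1/n$,*
$$|I_e(S,u)-H(e)|\le\Delta\quad\text{for every resolution }e.\tag{5}$$

*Proof.* Put $\epsilon=m/n$, $t=\lceil m\log(9/\epsilon)+\log n\rceil+2$ and $\rho=2\sqrt{nt}$. If $\rho>n$, then $\epsilon$ is bounded below by a constant, and (5) is trivial for large $C_1$. Assume that $\rho\le n$.

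View $(S,u)$ as a word of $n$ independent letters from $\{*,0,1\}$, where $*$ marks the variables outside $S$. A *change* consists of a position, an old letter and a different new letter. The number of sets of at most $\rho$ changes in distinct positions is at most $\Lambda=(17n/\rho)^\rho$. Put
$$\Delta_1=\log\Lambda+m+t+1=O\big(n\sqrt\epsilon\,\log^{3/2}(9/\epsilon)\big)=O(n\epsilon^{3/7}).$$

*One resolution.* Fix $e$. Suppose that the events $\mathcal A=\{I_e\le\alpha\}$ and $\mathcal B=\{I_e\ge\beta\}$ both have probability at least $2^{-t}$. Let $\mathcal A^+$ be the $\rho$-neighborhood of $\mathcal A$. By Fact 1, $\Pr[\mathcal A^+\cap\mathcal B]\ge2^{-t-1}$.

Fix a set $S'$. Every $(S',u')\in\mathcal A^+$ comes from some $(S,u)\in\mathcal A$ by at most $\rho$ changes, and the set of changes determines $S$ and $u'-u$. For this $S$, the points $u$ with $(S,u)\in\mathcal A$ have at most $2^\alpha$ labels. Given $u'-u$ and the label of $u$, each coordinate of the label of $u'$ has at most two possible values. So the points $u'$ lie in at most $\Lambda2^{\alpha+m}$ cells.

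A cell on which $\mathcal B$ holds has measure at most $2^{-\beta}$. Averaging over $S'$ gives $2^{-t-1}\le\Lambda2^{\alpha+m-\beta}$, that is, $\beta-\alpha\le\Delta_1$.

Apply this with $\alpha$, and then $\beta$, equal to a median of $I_e$. It follows that $I_e$ is within $\Delta_1+1$ of the median, except with probability $2^{1-t}\le1/n$. Since $0\le I_e\le n$, the mean is within $\Delta_1+2$ of the median. Hence
$$\Pr\big[\,|I_e-H(e)|>2\Delta_1+3\,\big]\le2^{1-t}.\tag{6}$$

*All resolutions.* Write
$$H(\alpha\mid f_{<j})=H(f_1,\dots,f_{j-1},\alpha,0,\dots,0)-H(f_1,\dots,f_{j-1},0,0,\dots,0),$$
so that $H(f)=\sum_jH(f_j\mid f_{<j})$. Given $e$, define resolutions $e^+$ and $e^-$ one coordinate at a time:

- $e_j^+$ is the largest $\alpha$ with $H(\alpha\mid e^+_{<j})\le r_j^+$, where $r_j^+=\lceil H(e_j\mid e^+_{<j})\rceil$;
- $e_j^-$ is the smallest $\alpha$ with $H(\alpha\mid e^-_{<j})\ge r_j^-$, where $r_j^-=\lfloor H(e_j\mid e^-_{<j})\rfloor$.

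Then $e^-\le e\le e^+$. By diminishing returns,
$$H(e^+)\le\sum_jr_j^+\le H(e)+m,\qquad H(e^-)\ge\sum_jr_j^-\ge H(e)-m.$$

Each of $e^\pm$ is determined by its sequence $r^\pm$, which consists of $m$ nonnegative integers with sum at most $n+m$. As $e$ varies, at most $2\binom{n+2m}{m}\le2(9/\epsilon)^m$ resolutions $e^\pm$ therefore occur.

By (6) and the choice of $t$, with probability at least $1-1/n$ the deviation is at most $2\Delta_1+3$ for all of them. Since $I_{e^-}\le I_e\le I_{e^+}$, it is then at most $2\Delta_1+3+m\le\Delta$ for every $e$. □

*Proof of Theorem 6.* Assign each data variable at random to one of $d+1$ parts $S_1,\dots,S_{d+1}$. Write $\mu_i=\mu_{S_i}$. Let $T_i$ be the set of $u\in\{0,1\}^{S_i}$ such that $(S_i,u)$ satisfies (5).

By Lemma 3 and Markov's inequality, $\mu_i(T_i)<1/2$ has probability at most $2/n$. By Chebyshev's inequality, $|S_{d+1}|<n/(2d+2)$ has probability at most $4(d+1)/n$. Fix a partition for which none of these events occurs, and put $K=10\log\log n$.

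For $l=0,\dots,d$ we construct a resolution $e$, a number $D$, sets $A_i\subseteq T_i$ for $i>l$, and for each address $x$ a point $z_x\in\{0,1\}^{S_1\cup\dots\cup S_l}$. They will have two properties.

**(I)** Each $A_i$ lies in a single $e$-cell, and $\mu_i(A_i)\ge2^{-H(e)-D}$.

**(II)** For each $x$, every gate of depth at most $l$ is constant on the inputs $(x,y)$ with $y\in z_x+A_{l+1}+\dots+A_{d+1}$.

For $l=0$, take $e=0$, $D=1$ and $A_i=T_i$. To pass from $l$ to $l+1$, let $J$ be the set of data gates of depth $l+1$. The other gates of that depth are already constant. Write $A=A_{l+1}$ and $\mu=\mu_{l+1}$.

*Step 1: choosing the next resolution.* As in [1], we pass to a subset of maximal weighted density. Among all resolutions $f\ge e$ and all $f$-cells $Q$, choose a pair maximizing $\mu(A\cap Q)\,2^{H(f)/2}$. Put $A'=A\cap Q$. By (5), $\mu(A')\le2^{-H(f)+\Delta}$. Comparing with the choice $f=e$ and using (I), we get
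$$H(f)\le H(e)+2\Delta+2D.$$

Starting from $f$, raise the coordinates $j\in J$ one after another. Each is raised until it has increased $H$ by at least $K$, or until it reaches $L$. The resulting resolution $g$ satisfies
$$H(g)\le H(e)+2\Delta+2D+(K+1)|J|.\tag{7}$$

Let $J^*=\{j\in J:g_j<L\}$. For $B_0\subseteq J^*$, let $f^{B_0}$ agree with $g$ on $B_0$ and with $f$ elsewhere. By diminishing returns, $H(f^{B_0})\ge H(f)+K|B_0|$. The maximality of $(f,Q)$ then gives
$$\mu(A'\cap Q')\le2^{-K|B_0|/2}\,\mu(A')\qquad\text{for every }f^{B_0}\text{-cell }Q'.\tag{8}$$

*Step 2: restricting the later parts.* Let $i>l+1$. By (5), $A_i$ lies in an $e$-cell of measure at most $2^{-H(e)+\Delta}$. Each $g$-cell that meets $A_i$ lies in this $e$-cell and has measure at least $2^{-H(g)-\Delta}$. So at most $2^{H(g)-H(e)+2\Delta}$ such cells exist. Replace $A_i$ by its largest intersection with one of them. Its measure is now at least $2^{-H(g)-D-2\Delta}$.

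Put $V=A_{l+2}+\dots+A_{d+1}$ and $\delta_j=2^{L-g_j}$. As $v$ ranges over $V$, the number $w_j\cdot v$ varies by at most $d(\delta_j-1)$.

*Step 3: making most of the layer constant.* Fix $x$. By (II), on the data $z_x+u+v$ with $u\in A'$ and $v\in V$, a gate $j\in J$ outputs
$$[\,w_j\cdot u+w_j\cdot v\ge\theta_{j,x}\,]$$
for some number $\theta_{j,x}$. Let $B_x(u)$ be the set of $j\in J$ for which this is not constant in $v$.

By Step 2, $B_x(u)\subseteq J^*$. Moreover, $j\in B_x(u)$ confines $w_j\cdot u$ to a fixed interval of length less than $d\delta_j$. This leaves at most $d+1$ values for coordinate $j$ of the $g$-label of $u$. For $u$ uniform in $A'$, (8) therefore gives
$$\Pr[B_0\subseteq B_x(u)]\le\eta^{|B_0|},\qquad\text{where }\eta=(d+1)2^{-K/2}\le2/\log^4n.$$

Let $F\subseteq J$ be the union of $\log(4n)$ independent random sets as in Fact 2. For each $x$, the probability that $F$ contains none of the sets $B_x(u)$ is at most $1/(4n)$. Also $\mathbb E|F|\le|J|/\log n$ for large $n$. Hence there is one set $F$, of size at most $2|J|/\log n$, such that every address $x$ has a point $u_x\in A'$ with $B_x(u_x)\subseteq F$.

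Replace $z_x$ by $z_x+u_x$. All gates of $J\setminus F$ are now constant, for every address.

*Step 4: the remaining gates.* We treat each $j\in F$ by a median argument in the style of [6]. At address $x$, the gate tests whether $w_j\cdot v\ge\theta'_x$, where $\theta'_x=\theta_{j,x}-w_j\cdot u_x$. Call $x$ *pending* if this test is not constant on $A_{l+2}+\dots+A_{d+1}$.

For $i>l+1$, let $\nu_i$ be a median of $w_j\cdot u$ over $u\in A_i$. If at least half of the pending addresses have $\theta'_x\le\sum_i\nu_i$, keep in each $A_i$ the points with $w_j\cdot u\ge\nu_i$. Otherwise keep those with $w_j\cdot u\le\nu_i$. Each $A_i$ retains at least half of its measure, and at most half of the pending addresses stay pending. After $1+\log n$ rounds none is left.

Treating all of $F$ divides each measure by at most $2^{|F|(1+\log n)}\le2^{4|J|}$. So (I) and (II) hold for $l+1$, with $g$ in place of $e$ and $D+2\Delta+4|J|$ in place of $D$.

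*Conclusion.* Throughout the construction $D\le1+2d\Delta+4m=O(d\Delta)$. By (7), the final resolution has $H(e)=O(d^2\Delta+Km)$.

At the end, $A_{d+1}$ is a single point. Indeed, two of its points would differ in some variable $y_i$, whereas by (II) the output at address $i$ is the same on both. Property (I) now gives
$$\frac n{2d+2}\le|S_{d+1}|\le H(e)+D=O\big(d^2n(m/n)^{3/7}+m\log\log n\big).$$
If the first term on the right dominates, then $n=O(d^7m)$. Otherwise $n=O(dm\log\log n)$. □

## 5 Final remarks

We expect that acyclic threshold circuits for SELECTION need $\Omega(n)$ gates in any depth, as circuits of comparators do. The proof of Theorem 6 cannot show this, since it spends a fresh set of variables on each layer. By Theorem 2, any lower bound $\omega(n/\log n)$ in unrestricted depth has to use the fact that the gates are evaluated in the same order for all addresses.

For threshold circuits with feedback that are not scheduled, Theorem 5 gives only $\Omega(n/\log^2n)$. The extra logarithm pays for naming the gates at which the records occur. We do not know whether an order of evaluation that depends on the data can really save more gates. For $n$-level gates it saves at most a constant factor, by Theorems 4 and 5.
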